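# Which Cause Comes First?

Claude

*Autonomous unpublished manuscript*

# A Dichotomy for Most Responsible Causes in Probabilistic Bag Databases

## ABSTRACT

Responsibility ranks the tuples that cause a query answer. When the data is uncertain, so is the ranking. We study the probability that a given tuple is a *most responsible cause* and has responsibility $1/k$, where $k$ is part of the input and the database is tuple-independent under bag semantics.

We prove that for every Boolean union of conjunctive queries, with self-joins and constants allowed, this probability is either computable in polynomial time or #P-hard, and that an algorithm tells which. The same classification holds for the distribution of the query's resilience and for the expected responsibility of the top cause.

Unless $\mathrm{FP}=\mathrm{FP}^{\#\mathrm P}$, the tractable queries lie strictly between the inversion-free queries and the safe queries. The boundary depends on which ways of falsifying the query can *tie* for being cheapest.

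## 1. INTRODUCTION

A user who asks why an answer appears usually wants its strongest causes first. Meliou, Gatterbauer, Moore and Suciu [17] proposed ranking causes by responsibility. They obtained tractability for queries with read-once lineage, related this to safe queries, and left the extension to probabilistic data as future work. This raises a basic question. If we can compute the probability of an answer, can we also compute how likely a tuple is to be its strongest cause?

The following example shows that the two tasks differ.

EXAMPLE 1.1 (NEWS ALERT). *Let $\mathsf R(x)$ list flagged sources, $\mathsf T(y)$ flagged topics, and $\mathsf S(x,y)$ reports by source $x$ on topic $y$. An alert is raised by the query*

$$Q_V=\mathsf R(x_1),\mathsf S(x_1,y_1)\ \vee\ \mathsf S(x_2,y_2),\mathsf T(y_2)\ \vee\ \mathsf R(x_3),\mathsf T(y_3).$$

*This query is safe [13], so its probability is computable in polynomial time. Suppose that $n$ sources and $n$ topics are flagged with certainty, and that each report between them is uncertain. To silence the alert, we must either unflag all topics and all sources that have a report, or unflag all sources and all topics that have a report. The strongest causes therefore have responsibility $1/(2n)$ exactly when the reports form an edge cover. The alert is certain, but explaining it requires counting edge covers.*

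Dalvi and Suciu [9] classified all unions of conjunctive queries (UCQs) by the complexity of computing their probability. We give such a classification for their most responsible causes. It covers WHY SO? questions for all Boolean UCQs under bag semantics. The algorithms also apply to databases without duplicates, but the lower bounds may use duplicates.

**Summary and outline.** Section 2 defines the problem and states the dichotomy. Section 3 derives it by alternating two steps, one that splits the database along a *separator* (Sect. 3.2) and one that analyzes *ties* (Sect. 3.3). Section 4 locates the boundary among known query classes. Sections 5 and 6 cover related work and open questions. The proofs are in the appendix, and the proof of the dichotomy does not rely on the Dalvi–Suciu theorem.

## 2. MOST RESPONSIBLE CAUSES

**General notions.** A *database* is a finite set of *tuples*, each carrying a fact $R(a_1,\dots,a_l)$. Several tuples may carry the same fact, and relations may be nullary. A *query* is a Boolean UCQ in which every disjunct has at least one atom. We allow the empty union, which is always false.

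A *probabilistic database* $D$ gives each tuple $t$ a rational probability $p_t$. The random *world* $W\subseteq D$ contains each tuple independently with its probability. We write $n=|D|$. Complexity is data complexity, and hardness is under polynomial-time Turing reductions.

### 2.1 Responsibility and Resilience

Each tuple is one Boolean variable of the lineage. The lineage of a UCQ has no negation, so the functional causes of [17] take the following form.

DEFINITION 2.1 (TOP CAUSE). *A* support *for $t\in W$ is a set $\Gamma\subseteq W-t$ with $W-\Gamma\models Q$ and $W-\Gamma-t\not\models Q$. The* responsibility *$\rho_t$ is $1/(1+|\Gamma|)$ for a smallest support $\Gamma$, and is $0$ if $t$ is absent or has no support. A* top cause *is a tuple whose responsibility is positive and maximum.*

The *resilience* $r_Q(W)$ is the least number of tuples whose deletion makes $Q$ false [11]. We consider three problems on a probabilistic database $D$.

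- $\mathrm{Top}(Q)$: given also $t$ and $k\ge1$, compute the probability that $t$ is a top cause with responsibility $1/k$.
- $\mathrm{Dist}(Q)$: compute the distribution of $r_Q(W)$.
- $\mathrm{Exp}(Q)$: compute $\mathbb E[\max_t\rho_t]$.

Let $P_k(D)=\Pr[r_Q(W)\ge k]$. For $k=1$ this is the potential function of [17]. The derivatives of these functions are the probabilities we want.

LEMMA 2.2 (DERIVATIVES). *If $W\models Q$, then $\max_t\rho_t=1/r_Q(W)$. The answer to $\mathrm{Top}(Q)$ is*

$$P_k(D)-P_k(D-t)=p_t\,\frac{\partial P_k}{\partial p_t}.$$

*The problems $\mathrm{Top}(Q)$ and $\mathrm{Dist}(Q)$ are polynomial-time equivalent.*

### 2.2 The Dichotomy

THEOREM 2.3 (DICHOTOMY). *There is an algorithm that labels every Boolean UCQ $Q$ as* easy *or* hard*, such that over tuple-independent bag databases:*

1. *if $Q$ is easy, then $\mathrm{Top}(Q)$, $\mathrm{Dist}(Q)$ and $\mathrm{Exp}(Q)$ are computable in polynomial time;*
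2. *if $Q$ is hard, then all three problems are #P-hard.*

## 3. FORMAL PROPERTIES

The proof is an induction on the arity of the schema. The induction needs joint distributions. For a *family* $\vec Q=(Q_1,\dots,Q_m)$, we write $r(W)$ for the vector of resiliences and $\mathrm{Dist}(\vec Q)$ for the problem of computing its distribution.

### 3.1 Clauses and Covers

A database is *ranked* if some linear order on its elements makes the arguments of every fact strictly increasing. The first lemma adapts the shattering and ranking of [9].

LEMMA 3.1 (RANKING). *From $Q$ one can compute a constant-free query $Q'$ such that every database for $Q$ translates to a ranked database for $Q'$, and every database for $Q'$ translates to one for $Q$. Both translations work tuple by tuple and preserve the truth value on all subsets.*

For the rest of this section, queries are constant-free.

- A *witness* is a minimal database satisfying a query. Thus $r_Q(W)$ is the least number of tuples that meet all witnesses in $W$.
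- Two tuples are *adjacent* if they share an element. A *clause* is a query whose witnesses are all connected.
- The disjoint union $W\sqcup W'$ renames elements apart and keeps all tuples of both sides, including nullary ones.
- A *homomorphism* maps elements to elements and tuples to tuples, consistently with the facts they carry.
- An *$N$-cover* of $W$ is a database with a homomorphism to $W$ under which each tuple has at most $N$ preimages.

LEMMA 3.2 (CLAUSES).

1. *Every query can effectively be written as a conjunction $\bigwedge_i d_i$ of clauses, none implied by the others. Then $r_Q=\min_i r_{d_i}$.*
2. *For a clause $d$, $r_d(W\sqcup W')=r_d(W)+r_d(W')$.*
3. *If $V$ is an $N$-cover of $W$, then $r_Q(V)\le N r_Q(W)$ for every query $Q$.*

The induction carries a finite set $\mathcal G$ of sample databases along with the complexity bound. These samples make the classification decidable.

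DEFINITION 3.3 (VERDICT). *A* verdict *for $\vec Q$ is a true statement of one of three forms, where $\mathcal G$ is an explicit finite set of databases.*

- **Easy.** *$\mathrm{Dist}(\vec Q)$ is in polynomial time on ranked inputs. Moreover, every ranked $W$ has, for some $N\ge1$, an $N$-cover $G_1\sqcup\dots\sqcup G_s$ with all $G_l\in\mathcal G$ and $\sum_l r(G_l)=N r(W)$.*
- **Hard.** *$\mathrm{Dist}(\vec Q)$ is #P-hard, even on inputs where $r(W)$ lies with probability 1 in the additive group generated by $\{r(G):G\in\mathcal G\}$.*
- **Hard₁.** *$\mathrm{Dist}(Q_j)$ is #P-hard for a single member $Q_j$.*

### 3.2 Separators

DEFINITION 3.4 (SEPARATOR). *A family of clauses is* separated *if one can choose a position $\pi(R)$ in each non-nullary relation $R$ so that, in every ranked witness of every member, all non-nullary tuples have the same element at their chosen positions.*

A separator splits the database into independent blocks of smaller arity. Without one, witnesses can be strung together so that they leave every element behind.

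A *chain* consists of ranked witnesses $U_1,\dots,U_s$ of members of the family and tuples $f_0,\dots,f_s$. The tuples $f_{l-1}\ne f_l$ belong to $U_l$. The witness $U_{l+1}$ shares only $f_l$ and its elements with the earlier witnesses.

LEMMA 3.5 (CHAINS). *A family of clauses that is not separated has a chain whose first and last tuples share no element.*

We turn such a chain into a hardness proof in a general setting. A *local weight* is a function on ranked databases of the form

$$\chi(W)=\prod_{\emptyset\ne U\subseteq W}w(U).$$

Here $w$ is isomorphism-invariant with nonnegative rational values. The sets $U$ with $w(U)\ne1$, called *interactions*, must be connected and have bounded diameter under adjacency. Put

$$Z_K(x)=\sum_{W\subseteq K}\chi(W)\prod_{t\in W}x_t .$$

Two variables $x,y$ are *linked* in a multilinear polynomial $a+bx+cy+dxy$ if $ad\ne bc$ as polynomials in the other variables. A *rod* is a ranked database $K$ whose tuples are pairwise linked in $Z_K$, with two designated non-nullary tuples $s,s'$ that share no element.

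For a bipartite graph $H$, the database $K[H]$ has a copy of $s$ at each left vertex and a copy of $s'$ at each right vertex. These *terminals* use disjoint elements. Each edge carries a copy of $K$ that joins its two terminals and is otherwise fresh. Since $K[H]$ maps homomorphically to $K$, it is ranked.

THEOREM 3.6 (RODS ARE HARD). *If a local weight has a rod $K$, then evaluating $Z_{K[H]}$ at positive rational points is #P-hard, even for $H$ of maximum degree three.*

PROPOSITION 3.7 (CLAUSE STEP). *Suppose that verdicts can be computed for all families over schemas of maximum arity less than $a$. Then they can be computed for families of clauses over schemas of maximum arity $a$.*

### 3.3 Ties

Write $Q_j=\bigwedge_{i\in I_j}d_i$ as in Lemma 3.2, with disjoint index sets, and let $I=\bigcup_j I_j$. Define

$$X(W)=(r_{d_i}(W))_{i\in I},\qquad \Phi_j(u)=\min_{i\in I_j}u_i,\qquad T(u)=\bigcup_j\{i\in I_j:u_i=\Phi_j(u)\}.$$

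Then $X$ is additive over disjoint unions and $r=\Phi\circ X$. The set $T(u)$ names the clauses that are cheapest to falsify.

Suppose that we have a verdict for $(d_i)_{i\in J}$ for every nonempty $J\subseteq I$, and that none is Hard₁. Let $\mathcal G$ be any finite set that contains all their samples and a witness of each satisfiable clause.

DEFINITION 3.8 (TIES). *Let $C=\{\sum_{G\in\mathcal G}\nu_G X(G):\text{all }\nu_G>0\}$. The* ties *are the members of $\mathcal T=\{T(u):u\in C\}$.*

The ties are computable by linear programming, and each is attained with integer coefficients $\nu_G$. They decide the complexity: the family is easy if every tie is easy, and hard otherwise.

LEMMA 3.9 (HARD TIES). *If some tie has verdict Hard, then a verdict Hard for $\vec Q$ can be computed.*

The converse needs two facts. The first says that arbitrary databases create no ties beyond those already seen in the samples.

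LEMMA 3.10 (EXCHANGE). *Suppose that every tie has verdict Easy, and let $W$ be ranked.*

1. *For every $u\in C$, the set $T(u+X(W))$ is contained in a tie.*
2. *For some $N$, a disjoint union $V$ of copies of samples is an $N$-cover of $W$ with $r(V)=N r(W)$.*

The second is an inclusion–exclusion formula that uses only ties. A *choice* is an element $c\in\prod_j I_j$. Put $\ell_c(u)=\sum_j(n+1)^{j-1}u_{c_j}$ and $\varphi=\min_c\ell_c$. For $|W|\le n$, the number $\varphi(X(W))$ encodes $r(W)$ in base $n+1$. Let $\Delta$ consist of the nonempty sets of choices whose coordinates all lie in one tie.

LEMMA 3.11 (INCLUSION–EXCLUSION). *Suppose that every tie has verdict Easy. For ranked $W$, $x=X(W)$ and every integer $\theta$,*

$$\mathbf 1[\varphi(x)\le\theta]=\sum_{S\in\Delta}(-1)^{|S|-1}\,\mathbf 1[\ell_c(x)\le\theta\text{ for all }c\in S].$$

PROPOSITION 3.12 (TIE STEP). *From verdicts for all families of clauses over a schema, one can compute a verdict for any family of queries over that schema.*

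Propositions 3.7 and 3.12 give a computable verdict for every family. Appendix B deduces Theorem 2.3.

## 4. LOCATING THE BOUNDARY

### 4.1 Safe and Inversion-Free Queries

We abbreviate $\exists x\,\mathsf A(x)$ by $\mathsf A$ and $\exists x\,(\mathsf A_1(x),\mathsf A_2(x))$ by $\mathsf A_1\mathsf A_2$. We write $\mathsf{RS}$ and $\mathsf{ST}$ for the first two disjuncts of $Q_V$.

EXAMPLE 4.1 (NEWS ALERT CONTINUED). *We have $Q_V=(\mathsf{RS}\vee\mathsf T)\wedge(\mathsf R\vee\mathsf{ST})$. The pair of clauses is not separated, since they need different positions of $\mathsf S$. Add the samples $\{\mathsf T(a)\}$ and $\{\mathsf R(a)\}$, whose vectors are $(1,0)$ and $(0,1)$. Then the two clauses form a tie, so $\mathrm{Top}(Q_V)$ is #P-hard.*

Dalvi and Suciu cancel hard terms using the lattice of implications among disjunctions of clauses. The next example shows that this lattice does not determine the cancellations for top causes.

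EXAMPLE 4.2 (SAME LATTICE, DIFFERENT TIES). *Consider*

$$Q_1=(\mathsf A\vee\mathsf B)\wedge(\mathsf A\vee\mathsf{RS})\wedge(\mathsf B\vee\mathsf{ST}),$$

$$Q_2=(\mathsf A_1\mathsf A_2\vee\mathsf B_1\mathsf B_2)\wedge(\mathsf A_1\vee\mathsf A_2\vee\mathsf{RS})\wedge(\mathsf B_1\vee\mathsf B_2\vee\mathsf{ST}).$$

*Call the clauses $d_0,d_1,d_2$. In both queries, the lattice is generated by the single implication $d_0\Rightarrow d_1\vee d_2$. Both are safe, and both have an inversion between $\mathsf{RS}$ and $\mathsf{ST}$.*

*For $Q_1$, the witnesses of $\mathsf A$, $\mathsf B$, $\mathsf{RS}$ and $\mathsf{ST}$ have vectors $(1,1,0)$, $(1,0,1)$, $(0,1,0)$ and $(0,0,1)$. These span $\mathbb R^3$ and sum to $(2,2,2)$. With these samples all three clauses form a tie, which is not separated. So $\mathrm{Top}(Q_1)$ is #P-hard.*

*For $Q_2$, the value $X_0$ is at most half the number of tuples in $\mathsf A_1,\mathsf A_2,\mathsf B_1,\mathsf B_2$. Hence $X_0\le\max(X_1,X_2)$, and*

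$$P_k=\Pr[X_0,X_1\ge k]+\Pr[X_0,X_2\ge k]-\Pr[X_0\ge k].$$

*Group the tuples by their first argument for $(X_0,X_1)$, and by their last argument for $(X_0,X_2)$. Each pair is then a sum of independent contributions that depend only on tuple counts. So $\mathrm{Top}(Q_2)$ is in polynomial time.*

COROLLARY 4.3 (BOUNDARY). *Assume $\mathrm{FP}\ne\mathrm{FP}^{\#\mathrm P}$. Then*

$$\text{inversion-free}\ \subsetneq\ \text{easy}\ \subsetneq\ \text{safe}.$$

*A conjunctive query without self-joins is easy exactly when it is hierarchical.*

### 4.2 Causes Below the Top

The expected responsibility $\mathbb E[\rho_t]$ of a given tuple is a version of the *blame* of Chockler and Halpern [7]. For connected queries, our lower bound applies to it too.

COROLLARY 4.4 (BLAME). *Let $Q$ be a hard, constant-free union of connected conjunctive queries. Then computing $\mathbb E[\rho_t]$ over tuple-independent bag databases is #P-hard. Some such queries are safe.*

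## 5. RELATED WORK

**Causality.** Responsibility and blame are due to Chockler and Halpern [7]. Meliou et al. brought responsibility to databases [17, 18]. Salimi and Bertossi [21] studied most responsible causes and related them to minimum repairs, which is the observation behind the first claim of Lemma 2.2. Derivatives of $P_1$ appear as influence [14] and as causal effect [22]. We know of no earlier classification of the whole sequence $(P_k)$.

**Resilience.** For self-join-free conjunctive queries on deterministic data, dichotomies are known for sets [11] and for bags [16]. Bodirsky, Semanišinová and Lutz [5] treat UCQs under bag semantics and reduce the problem to connected disjuncts. Example 4.1 shows that on probabilistic data the clauses cannot be treated one at a time.

**Probabilistic databases.** Ranking, separators, and their alternation with inclusion–exclusion come from Dalvi and Suciu [9]. Jha and Suciu [13] characterized the inversion-free queries and studied $Q_V$. Ré and Suciu [20] used convolution along safe plans for aggregates. Long paths of witnesses appear in the hardness proofs of [1, 9, 15], and our test for linked variables is essentially Lemma 1.2 of Kenig and Suciu [15].

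**Other.** The proof of Lemma 3.11 adapts the inclusion–exclusion identities of Naiman and Wynn for polyhedra [19]. The end of the proof of Theorem 3.6 follows the Holant method [6]. Its use of the classification of ternary tensors follows Backens [2].

## 6. CONCLUSIONS AND FUTURE WORK

For every Boolean UCQ over tuple-independent bag databases, the probability that a tuple is a top cause with a given responsibility is either polynomial-time computable or #P-hard. The criterion is decidable. It depends on the costs of falsifying clauses as well as on the implications between them.

Two classifications remain open. One is for set semantics, where we cannot duplicate tuples to create a tie. The other is for $\mathbb E[\rho_t]$, for which we have only the lower bound of Corollary 4.4. A support must preserve a witness of $t$, and the cost of doing so is not additive.

# APPENDIX

## A. NOMENCLATURE

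| Symbol | Meaning |
|---|---|
| $D$, $W$, $n$ | Probabilistic database, world, number of tuples of $D$ |
| $r$, $X$ | Resilience vectors of the queries and of their clauses |
| $X_T$ | Restriction of $X$ to the coordinates in $T$ |
| $\mathcal G$, $C$, $\mathcal T$ | Samples, positive combinations of their vectors, ties |
| $\chi$, $Z_K$ | Local weight and its polynomial on $K$ |
| $K[H]$ | Copies of the rod $K$ placed on the edges of $H$ |

## B. DETAILS SECTION 2

PROOF LEMMA 2.2 (DERIVATIVES). Let $W\models Q$. A support together with $t$ falsifies $Q$, so $\rho_t\le1/r_Q(W)$. Equality holds exactly when $t$ lies in a smallest falsifying set, that is, when $r_Q(W-t)=r_Q(W)-1$. Such tuples exist.

Deleting a tuple lowers resilience by 0 or 1. The event in $\mathrm{Top}(Q)$ therefore has indicator $\mathbf 1[r_Q(W)\ge k]-\mathbf 1[r_Q(W-t)\ge k]$. Taking expectations gives the formula, since $P_k$ is multilinear. Conversely, remove the tuples of $D$ one at a time. The differences sum to $P_k(D)$. □

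PROOF THEOREM 2.3 (DICHOTOMY). Compute a verdict for the query $Q'$ of Lemma 3.1. Label $Q$ easy if the verdict is Easy, and hard otherwise. Lemmas 2.2 and 3.1 give everything except the hardness of $\mathrm{Exp}(Q)$.

A hard verdict ends with reduction (3) or (4) of Appendix C.4, applied to a single satisfiable query. Both produce instances of resilience $Nb+Y$. Here $b\ge1$ is a constant, $N$ is any sufficiently large integer, and the random integer $Y\in[-n,n]$ does not depend on $N$. On these instances Exp returns

$$\sum_{y=-n}^{n}\frac{\Pr[Y=y]}{Nb+y}.$$

For $2n+1$ values of $N$ this is a linear system with a Cauchy matrix, which is invertible. So we recover the distribution of $Y$, which is all that the reductions need. □

## C. DETAILS SECTION 3

### C.1 Clauses, Covers and Chains

Suppose that a decidable property of databases is closed under homomorphisms, is false on the empty database, and has witnesses of a known bounded size. Then it is the UCQ given by its witnesses, which can be enumerated. We use this to define queries semantically.

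PROOF LEMMA 3.1 (RANKING). Fix a linear order on the elements other than the constants of $Q$. Encode a fact of $R$ as $R_\tau(b_1,\dots,b_l)$. Here $b_1<\dots<b_l$ are its distinct non-constant elements, and $\tau$ records which constant or which $b_i$ fills each position. The result is ranked.

Any database over the new symbols, with elements renamed apart from the constants, can be decoded tuple by tuple. Let $Q'$ hold if the decoded database satisfies $Q$. This property is closed under homomorphisms, and its witnesses have no more tuples than the largest disjunct of $Q$. Finally, decoding undoes encoding. □

PROOF LEMMA 3.2 (CLAUSES). (1) Split each disjunct into connected components, distribute $\vee$ over $\wedge$, and remove implied clauses one at a time. A conjunction is false exactly when one of its clauses is false.

(2) A connected witness lies on one side of the disjoint union.

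(3) Let $\Gamma$ be a smallest falsifying set in $W$, and delete its preimage from $V$. What remains maps to $W-\Gamma$, so it does not satisfy $Q$. □

PROOF LEMMA 3.5 (CHAINS). Call a position of $R$ *stable* if, in every chain that starts with an $R$-tuple, the element at this position also occurs in the last tuple. All ranked $R$-tuples are isomorphic. So a fresh copy of a chain that starts with an $R$-tuple can be appended to any chain that ends with one.

Let $f\ne f'$ belong to a ranked witness, and let $a$ be at a stable position of $f$. The one-step chain shows that $a$ occurs in $f'$. Its position there is stable, since otherwise we could append a chain that loses $a$. Hence all tuples of a ranked witness have the same set of elements at stable positions.

If every non-nullary relation has a stable position, choose the first one. It holds the least element of that common set, so the family is separated.

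Thus some non-nullary $R$ has no stable position. The same then holds for the relation of every tuple in a chain that starts with an $R$-tuple $f_0$. As long as the last tuple contains an element of $f_0$, append a chain that loses it. Lost elements never return, so this process ends. □

### C.2 Hardness of Rods

We use two facts about a multilinear polynomial $Z$.

**(L1)** Two variables that are linked after substituting numbers for other variables were linked before. In particular, tuples linked in $Z_U$ are linked in $Z_K$ whenever $U\subseteq K$.

**(L2)** If $Z\ne0$, two variables are linked exactly when they occur in the same irreducible factor. These factors have disjoint variables, so being linked is transitive.

Fact (L1) is immediate. For (L2), suppose that no factor contains both $x$ and $y$. Then $Z=fg$ with $y$ absent from $f$ and $x$ absent from $g$, so $ad=bc$. Conversely, if $ad=bc$, then $Z=(\alpha+\beta x)(\gamma+\delta y)$ over the field of rational functions in the other variables. By Gauss's lemma, an irreducible factor containing both variables would stay irreducible over that field. It could divide neither term.

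PROOF THEOREM 3.6 (RODS ARE HARD).

**Step 1: long rods.** If $H$ is connected, then by (L1) and (L2) all tuples of $K[H]$ are linked. Let $b$ bound the diameter of interactions. An interaction can contain elements of two terminals only if their distance in $H$ is at most $b+1$.

Replace $K$ by the rod obtained from a path of odd length greater than $b+1$. This only subdivides the graphs $H$ that we use. Now no interaction contains elements of two terminals. Since interactions are connected, each one lies in a single rod, or contains an element of a terminal $v$ and lies in the rods at $v$.

**Step 2: a Boolean bottleneck.** A *wire* is the database for a path $v_0,\dots,v_5$, with rods $K_1,\dots,K_5$ and with $v_0$ on the left. A *pinning* declares some non-terminal tuples of $K_3$ present and some absent. Its polynomial sums over the subsets that respect these declarations, and omits the variables of pinned tuples. A pinning *conducts* if $v_0$ and $v_5$ are linked in its polynomial.

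The empty pinning conducts. A pinning of all non-terminal tuples of $K_3$ does not, because no interaction meets both $K_1\cup K_2$ and $K_4\cup K_5$. Fix a maximal conducting pinning and an unpinned non-terminal tuple $f\in K_3$, with variable $y$. Write the polynomial as $Z_0+yZ_1$.

By maximality, neither $Z_0$ nor $Z_1$ links $v_0$ to $v_5$. Neither is zero, since the other would then link them. Let $A_0$ be the set of tuples pinned present, and let $A_1=A_0\cup\{f\}$. If $\chi$ is positive on a set, it is positive on all subsets. So $\chi(A_\varepsilon)>0$ for $\varepsilon=0,1$.

The rods $K_1$ and $K_3$ share no element. Setting the variables outside $K_1$ to zero therefore turns $Z_\varepsilon$ into $\chi(A_\varepsilon)Z_{K_1}$. Hence all variables of $K_1$ lie in one irreducible factor of $Z_\varepsilon$. The same holds for $K_5$, and the two factors differ. We obtain

$$Z_\varepsilon=L_\varepsilon L'_\varepsilon,\tag{1}$$

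where $L_\varepsilon$ has no variable of $K_5$ and $L'_\varepsilon$ has none of $K_1$.

**Step 3: networks of wires.** Put a pinned wire on each edge $e$ of a bipartite graph. Give each wire its own variables, and give a shared terminal the product of its variables in the incident wires. For a set $W$ with parts $W_e$ in the wires,

$$\chi(W)=\prod_e\chi(W_e)\prod_v c_v .$$

The factor $c_v$ collects the interactions at $v$ that lie in no single wire. If $v\in W$, it also includes $w(\{v\})^{1-\deg v}$; this weight is positive because the variable of $v$ occurs in $Z_K$. Set $c_v=0$ when the parts $W_e$ disagree about $v$. Then $c_v$ depends only on the tuples chosen in the rods at $v$, and we may sum over the parts $W_e$ independently.

By (1), the polynomial of the network is

$$\sum_{\varepsilon\in\{0,1\}^{\text{edges}}}\ \prod_e y_e^{\varepsilon_e}\ \prod_v F_v\big((\varepsilon_e)_{e\ni v}\big).\tag{2}$$

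At a left vertex, $F_v$ is obtained by expanding $\prod_{e\ni v}L_{\varepsilon_e}$ and multiplying each monomial by its value of $c_v$. At a right vertex we use $L'$ instead. No $F_v$ depends on the variables $y_e$, and the variables of the terminal $v$ occur only in $F_v$.

Consider a star with two or three wires, centered on either side. Set to zero all variables outside one wire. This leaves a positive multiple of that wire's polynomial, so its leaf is linked to the center. Hence the leaves are pairwise linked. They remain linked when the center's variable is replaced by a product of independent variables.

Choose three positive rational assignments to the variables of a wire, called *colors*. We require that in each such star with distinct colors, the determinants $ad-bc$ for the pairs of leaves are nonzero. This is possible because only finitely many nonzero polynomials must be avoided. For a center $v$ with distinct colors, we conclude:

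- $F_v$ is not a function of one argument times a function of the others. Otherwise (2) would factor between the leaves.
- $F_v$ has no zero value. Each $F_v(\varepsilon)$ is a factor of the coefficient of $\prod_e y_e^{\varepsilon_e}$ in (2), and this coefficient is at least $\prod_e\chi(A_{\varepsilon_e})>0$.

So vertices of degree two give invertible matrices with no zero entry. Left vertices of degree three give a fixed ternary tensor $F$ that does not factor. We keep the colors fixed, except that the $y_e$ are free again.

**Step 4: arbitrary edge matrices.** Take a 3-regular graph. Make its vertices left vertices, and replace each edge by a path of six wires. Color the wires so that incident wires differ. In (2), each path contributes a matrix

$$(Y_1M_1Y_2M_2Y_3)\,M_3\,(Y_4M_4Y_5M_5Y_6),\qquad Y_i=\mathrm{diag}(1,y_i),$$

where the $M_i$ come from the vertices of degree two. We claim that algebraic values of the $y_i$ realize every invertible matrix over $\overline{\mathbb Q}$, up to a nonzero scalar.

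The cross-ratio $m_{00}m_{11}/(m_{01}m_{10})$ of $M_1Y_2M_2$ is a rational function of $y_2$. At $y_2=0$ the entries are nonzero and the ratio is 1. Elsewhere the matrix is invertible, so the ratio is not 1. The function is therefore nonconstant and takes all but finitely many values.

Matrices with nonzero entries and equal cross-ratios differ by row and column scalings. Hence the scalar multiples of the first bracket include a nonempty Zariski-open set $\Omega\subseteq GL_2$. The second bracket likewise gives $\Omega'$. For any invertible $M$, the nonempty open sets $\Omega$ and $M\Omega'^{-1}M_3^{-1}$ intersect. This proves the claim.

We now use the classification of $2\times2\times2$ tensors [10]. A tensor that does not factor can be transformed, by invertible linear maps on its three arguments, into the indicator of either "all three bits are equal" or "exactly one bit is 1". By the Nullstellensatz, these maps can be taken algebraic.

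Choose the path matrices to apply these maps to $F$.

- In the first case, also insert $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ on each edge. Then (2) counts independent sets.
- In the second case, insert the identity. Then (2) counts perfect matchings.

Both counts appear up to a known nonzero factor, and both are #P-hard on 3-regular graphs [12, 8].

**Step 5: positive rational weights.** Only finitely many different weights were used, so they lie in a fixed number field $\mathbb Q(\alpha)$. Write each as a rational polynomial in $\alpha$, and give weight 0 to the tuples pinned absent. Replace $\alpha$ by a variable $\xi$, and add a variable $\eta$ to all these weights. Give weight $\zeta$ to the tuples pinned present, and let $g$ be their number.

The polynomial of the whole database now has three variables and degree linear in the size of the graph. Interpolate it from an integer grid on which $\zeta>0$ and $\eta$ is large enough to make all weights positive. Its coefficient of $\zeta^g$, at $\xi=\alpha$ and $\eta=0$, is (2). □

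### C.3 The Clause Step

PROOF PROP. 3.7 (CLAUSE STEP). Given a separator, partition a ranked database into *blocks*. A block is either one nullary tuple, or all tuples that have a given element at their chosen position. Every witness lies in one block, so $r$ is the sum of its values on the blocks.

We also need a fact about a witness $U$ with at least two tuples. Its variables are pairwise linked in

$$\prod_{t\in U}(1+x_t)-\prod_{t\in U}x_t. \tag{$*$}$$

Indeed, for any two of them, $ad-bc=-\prod x_t(1+x_t)$, where the product is over the other tuples.

Being separated is decidable, so we can distinguish three cases.

**Case A: some member $d$ is not separated on its own.** The function $\chi(W)=\mathbf 1[W\not\models d]$ is a local weight, with $w=0$ on witnesses and $w=1$ elsewhere. Let $K$ be the union of the chain from Lemma 3.5. It is ranked, because consecutive pieces order their shared elements in the same way.

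For each witness $U$ of the chain, $Z_U$ equals $(*)$. By (L1) and (L2), $K$ is a rod. With $p_t=x_t/(1+x_t)$ we have $\mathbb E[\chi(W)]=Z_D(x)/\prod_t(1+x_t)$. So Theorem 3.6 gives the verdict Hard₁.

**Case B: each member is separated, but the family is not.** By Möbius inversion, write $r_i(W)=\sum_{U\subseteq W}\hat r_i(U)$. Since $r_i$ is a sum over its own blocks, $\hat r_i(U)=0$ unless $U$ is a nonempty subset of one block. Thus $\chi(W)=\prod_i z_i^{r_i(W)}$ is a local weight for all positive rational $z_i$.

Let $K$ be the union of the chain from Lemma 3.5, and let $U$ be a witness of $d_i$ in the chain. The polynomial $Z_U$ becomes $(*)$ when $z_i=0$ and the other $z_j$ equal 1. Its determinants are therefore nonzero polynomials in $x$ and $z$. Choose positive rational $z$ that keeps all of them nonzero, for all $U$ in the chain. Then $K$ is a rod. The distribution of $r$ determines $\mathbb E[\chi]$, so it is #P-hard to compute on the databases $K[H]$ with $H$ of maximum degree three.

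Let $\mathcal G$ consist of all subsets of $K[H_0]$, for the two stars $H_0$ with three leaves. It is computable, since the chain can be found by search. Any $U\subseteq K[H]$ with $\hat r(U)\ne0$ is a single tuple or has an element common to all its tuples. So $U$ and its subsets are isomorphic to members of $\mathcal G$. Hence $r(W)$ is an integer combination of the vectors $r(G)$, and the verdict is Hard.

**Case C: the family is separated.** If $a=0$, all blocks are single tuples. The verdict is Easy, by convolution, with single tuples as samples.

Otherwise form a schema of smaller arity by dropping the nullary relations and the chosen positions. For a database $W$ over this schema, let $W^\uparrow$ insert one fresh element at the chosen position of every tuple. Define the query $d'_i$ by $d'_i(W)=d_i(W^\uparrow)$. Then $r_{d'_i}(W)=r_{d_i}(W^\uparrow)$. Compute a verdict for the family $(d'_i)$.

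A verdict Hard or Hard₁ transfers by lifting the inputs and the samples. Suppose that the verdict is Easy. Every non-nullary block of a ranked input is the lift of a ranked database. Blocks are independent, so we compute their distributions and convolve them. All vectors have fixed dimension and entries in $\{0,\dots,n\}$, so this takes polynomial time.

If $G_1\sqcup\dots\sqcup G_s$ is an $N$-cover of $W$, then $G_1^\uparrow\sqcup\dots\sqcup G_s^\uparrow$ is an $N$-cover of $W^\uparrow$. Take copies of the covers of the different blocks to reach a common $N$. This gives the verdict Easy, with the lifted samples and the single nullary tuples. □

### C.4 The Tie Step

LEMMA C.1 (REGROUPING). *One can compute a finite set $\mathcal G^+$ such that every disjoint union $V$ of copies of members of $\mathcal G$ can be written as $G_1\sqcup\dots\sqcup G_s$, with $G_l\in\mathcal G^+$ and $r(V)=\sum_l r(G_l)$.*

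PROOF. Describe $V$ by its vector of multiplicities in $\mathbb N^{\mathcal G}$. For a choice $c$, the vectors for which every $c_j$ lies in $T(X(V))$ are the integer points of a pointed rational polyhedral cone. On this cone $r$ is linear. By Gordan's lemma [4], its integer points are generated by a finite, computable Hilbert basis. Let $\mathcal G^+$ consist of the unions described by these bases, over all choices. □

PROOF LEMMA 3.9 (HARD TIES). Let $T=T(u)$ be the hard tie, where $u=\sum_G\nu_G X(G)$ with positive integers $\nu_G$. Let $\Lambda$ be the group generated by the vectors $X_T(G)$. By the verdict for $T$, it is #P-hard to compute the distribution of $X_T(W)$ on inputs where $X_T(W)\in\Lambda$ with probability 1. Take such an input.

Using a fixed basis of $\Lambda$, write each $x\in\Lambda\cap[0,n]^T$ as $\sum_G\mu_G(x)X_T(G)$ with integers $\mu_G(x)=O(n)$. For $N$ at least a suitable constant times $n+1$, let $V_x$ consist of $N\nu_G-\mu_G(x)$ copies of each $G$. Add $V_x$ to the input disjointly, with probability 1.

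Each coordinate $X_i(W\sqcup V_x)$ equals $Nu_i+O(n)$. Since $u$ is integral, all minima are attained in $T$. Therefore

$$r_j(W\sqcup V_x)=N\Phi_j(u)+\min_{i\in T\cap I_j}\big(X_i(W)-x_i\big).\tag{3}$$

Here $\Phi_j(u)\ge1$ if $Q_j$ is satisfiable, because $\mathcal G$ contains a witness of each of its clauses.

By (3), one call to $\mathrm{Dist}(\vec Q)$ gives $\Pr[X_T(W)\ge x]$, with coordinatewise comparison. There are polynomially many $x$. Möbius inversion on the poset $\Lambda\cap[0,n]^T$ then gives the distribution of $X_T(W)$.

It remains to supply the samples. The vector (3) is also the resilience vector of the union of $N\nu_G-\mu_G(x)+\mu_G(X_T(W))$ copies of each $G$. So it lies in the group generated by $r(\mathcal G^+)$, and the verdict is Hard with samples $\mathcal G^+$. □

PROOF LEMMA 3.10 (EXCHANGE). Let $x=X(W)$. For each tie $T$, its verdict gives an $N_T$-cover $V_T$ of $W$ that is a disjoint union of samples. Put $y^T=X(V_T)/N_T$. The verdict gives $y^T=x$ on $T$, and Lemma 3.2(3) gives $y^T\le x$ on all coordinates.

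(1) Choose $y$ in the convex hull of the $y^T$ to maximize $\sum_j\Phi_j(u+y)$. Then $y\le x$ and $u+y\in C$, so $T=T(u+y)$ is a tie. We claim that $\Phi(u+y)=\Phi(u+x)$.

Suppose instead that $\Phi_j(u+y)<\Phi_j(u+x)$ for some $j$. Move $y$ slightly toward $y^T$. No coordinate in $T$ decreases, and every coordinate in $T\cap I_j$ strictly increases. For a small enough step, the coordinates outside $T$ stay above the minima. So the sum increases, a contradiction.

The claim and $y\le x$ together give $T(u+x)\subseteq T$.

(2) Let $u$ tend to 0 within $C$. By compactness, some convex combination $y=\sum_T\lambda_Ty^T$ has $\Phi(y)=\Phi(x)$. Since $y\le x$, this condition just says that $y_i\ge\Phi_j(x)$ for all $j$ and $i\in I_j$. These are rational linear inequalities, so the $\lambda_T$ can be chosen rational.

For a suitable $N$, let $V$ consist of $N\lambda_T/N_T$ copies of each $V_T$. It is an $N$-cover of $W$, and $r(V)=\Phi(Ny)=Nr(W)$. □

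PROOF LEMMA 3.11 (INCLUSION–EXCLUSION). Let $\mathcal B=\{c:\ell_c(x)\le\theta\}$. If $\mathcal B$ is empty, both sides are 0. Otherwise $\theta\ge0$, and we must show that

$$\sum_{S\in\Delta,\ S\subseteq\mathcal B}(-1)^{|S|-1}=1.$$

Add a small vector of $C$ to $x$ to get a point $x'$. We can ensure that $\ell_c(x')<\theta+\frac12$ for $c\in\mathcal B$, and that $\ell_c(x')>\theta+\frac12$ for the other choices. Let $\Pi$ be the convex hull of $x'$ and one point of $C$ for each tie.

Every point of $\Pi$ has the form $u+sx$ with $u\in C$ and $s\ge0$. By Lemma 3.10(1) and scaling, its set of cheapest clauses is contained in a tie. Conversely, every tie occurs in $\Pi$. Hence a nonempty set $S$ belongs to $\Delta$ exactly when some $u\in\Pi$ has $\ell_c(u)=\varphi(u)$ for all $c\in S$.

Consider the polytope and the point

$$\hat\Pi=\{(u,h):u\in\Pi,\ 0\le h\le\ell_c(u)\text{ for all }c\},\qquad q=(x',\theta+\tfrac12).$$

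The point $q$ violates only the constraints for $c\in\mathcal B$. For these choices define

$$g_c(u,h)=\frac{\ell_c(u)-h}{\theta+\frac12-\ell_c(x')}.$$

Each $g_c$ is affine, nonnegative on $\hat\Pi$, and equal to $-1$ at $q$. Let $\hat\Pi_c$ be the part of $\hat\Pi$ where $g_c$ is smallest among these functions. The sets $\hat\Pi_c$ are polytopes that cover $\hat\Pi$.

For nonempty $S\subseteq\mathcal B$, we claim that $\bigcap_{c\in S}\hat\Pi_c\ne\emptyset$ exactly when $S\in\Delta$.

- If $S\in\Delta$, then some point $(u,\varphi(u))$ has $g_c=0$ for all $c\in S$. It lies in the intersection.
- If $p$ lies in the intersection, let $g\ge0$ be the common value of the $g_c(p)$ for $c\in S$. The point $(p+gq)/(1+g)$ belongs to $\hat\Pi$ and has $g_c=0$ for all $c\in S$. At this point $\ell_c=\varphi$ for all $c\in S$, so $S\in\Delta$.

The Euler characteristic is a valuation that equals 1 on nonempty polytopes [3]. Applying inclusion–exclusion to the cover of $\hat\Pi$ gives the required identity. □

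PROOF PROP. 3.12 (TIE STEP). Compute verdicts for all nonempty subfamilies of $(d_i)_{i\in I}$.

**Case A: one of them is Hard₁.** Then $\mathrm{Dist}(d_i)$ is #P-hard for some $i\in I_j$. Some database satisfies all other clauses of $Q_j$ but not $d_i$. For any $N\ge0$, let $V$ consist of $n+N$ copies of this database and $N$ copies of a witness of $d_i$. Then

$$r_j(W\sqcup V)=N+X_i(W).\tag{4}$$

So the verdict for $\vec Q$ is Hard₁.

**Case B: none is Hard₁, and some tie is Hard.** Apply Lemma 3.9.

**Case C: none is Hard₁, and every tie is Easy.** On a ranked input, compute the distribution of $X_T(W)$ for each tie $T$. Each term in Lemma 3.11 is a function of one such vector, and the number of terms is constant. Taking expectations gives $\Pr[\varphi(X(W))\le\theta]$ for all $\theta<(n+1)^m$ in polynomial time. These values determine the distribution of $r(W)$.

Lemma 3.10(2) and Lemma C.1 supply the required covers. The verdict is Easy, with samples $\mathcal G^+$. □

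## D. DETAILS SECTION 4

PROOF COROLLARY 4.3 (BOUNDARY). Computing $\Pr[Q]=P_1$ is #P-hard for every unsafe UCQ [9]. So easy queries are safe.

For an inversion-free UCQ, one can build in polynomial time a layered ordered binary decision diagram of constant width for its lineage over the distinct facts [13]. For each layer, consider the vector of minimum deletion costs from its nodes to the false sink. Its entries lie in $\{0,\dots,n,\infty\}$. It is determined by the vector of the next layer and by the number of present copies of the fact being tested, and these two are independent. Working backward therefore gives the distribution of $r_Q$ in polynomial time.

Example 4.2 shows that both inclusions are strict. For conjunctive queries without self-joins, the safe, hierarchical and inversion-free classes coincide [9, 13]. □

PROOF COROLLARY 4.4 (BLAME). The query $Q$ is a clause. Add $N\ge1$ disjoint copies of a witness with probability 1, and let $t$ belong to one of them. In every world, $t$ lies in a smallest falsifying set, so $\rho_t=1/(N+r_Q(W))$. The expectations for $N=1,\dots,n+1$ form a Cauchy system that determines the distribution of $r_Q(W)$.

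For a safe example, add a new first attribute to each relation of $Q_V$, and fill it with one common variable in each disjunct. The resulting disjuncts are connected. The query is safe, because different values of the new attribute give independent instances of $Q_V$. Inputs with a single value show that its resilience distribution is as hard as that of $Q_V$. □
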